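# A Single-Particle Proof of the Validity of the Rhee–Glynn Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional particle filters generate Markov chains that converge to the smoothing distribution of a state space model. Jacob, Lindsten and Schön (2016) couple two such chains to estimate smoothing expectations, and their main theorem asserts that the estimator is unbiased with finite variance. The main task is to show that the chains meet at each iteration with probability bounded away from zero. We give a shorter proof that follows a single particle. Once the common random numbers are fixed, a particle that is always its own ancestor has a known path, and an explicit product bounds from below the probability that both filters return that path. A standard summation completes the proof. We also note that the original statement tacitly requires finitely many initial terms to be square integrable. This is necessary for its conclusion, and an example shows that it does not follow from its assumptions.

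## 1 Introduction

State space models describe observations $y_{1:T}$ as noisy measurements of a hidden Markov chain $x_{0:T}$ on a space $\mathbb X$, where $s:t$ stands for $\{s,\dots,t\}$. Let $m_0$ be the initial distribution of the chain, $f$ its transition kernel and $g(y|x)$ the measurement density. We fix the data and write $g_t(x)=g(y_t|x)$. The smoothing distribution is
$$
\pi(dx_{0:T})=\frac1Z\,m_0(dx_0)\prod_{t=1}^T f(dx_t|x_{t-1})\,g_t(x_t),
$$
where the likelihood $Z$ is positive, as it must be for $\pi$ to be defined. The aim is to estimate the integral $\pi(h)$ of a function $h:\mathbb X^{T+1}\to\mathbb R$.

The conditional particle filter of Andrieu et al. (2010) is a $\pi$-invariant Markov kernel. Jacob et al. (2016) combine a coupling of this kernel with the debiasing method of Glynn and Rhee (2014). Their Theorem 3.1 states that the resulting estimator has mean $\pi(h)$, and expresses its second moment as a convergent series.

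We prove this result from first principles. Our contribution is to the part that is specific to particle filters, the lower bound on the meeting probability. Instead of studying the set of particles shared by the two filters, we exhibit one event on which their outputs agree and bound its probability by the chain rule.

Section 2 recalls the coupling and reviews earlier analyses. Section 3 states the theorem and explains the integrability requirement, and Section 4 concludes. The complete proof is in Appendix A.

## 2 Coupled conditional particle filters

### 2.1 Common random numbers

The hidden chain is simulated through functions $M$ and $F$ and independent random variables $U_0,\dots,U_T$, such that $M(U_0)\sim m_0$ and $F(x,U_t)\sim f(\cdot|x)$ for every $x$. Fix a number of particles $N\ge2$. We write $\boldsymbol U=(U_{0:T}^k)_{k\in1:N-1}$ for independent copies of $U_{0:T}$. They are drawn at the outset and used by both filters.

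### 2.2 Coupled resampling

The coupled conditional particle filter (CCPF) takes reference trajectories $X,\tilde X\in\mathbb X^{T+1}$ and builds two weighted particle systems, $(w_t^k,x_t^k)_{k=1}^N$ and $(\tilde w_t^k,\tilde x_t^k)_{k=1}^N$. Particle $N$ follows the reference, so that $x_{0:T}^N=X$ and $\tilde x_{0:T}^N=\tilde X$, with ancestor indices $a_t^N=\tilde a_t^N=N$. The other particles start at $x_0^k=\tilde x_0^k=M(U_0^k)$. Step $t\in0:T$ runs as follows.

1. Compute normalized weights $w_t^k\propto g_t(x_t^k)$ and $\tilde w_t^k\propto g_t(\tilde x_t^k)$. A system receives uniform weights at $t=0$, and also if all its values of $g_t$ vanish.
2. From the variables generated so far, form a probability matrix $P_t$ on $\{1,\dots,N\}^2$ with marginals $w_t^{1:N}$ and $\tilde w_t^{1:N}$.
3. If $t<T$, draw pairs $(a_t^k,\tilde a_t^k)$ independently from $P_t$ for $k\in1:N-1$, and set
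$$
x_{t+1}^k=F\big(x_t^{a_t^k},U_{t+1}^k\big),\qquad \tilde x_{t+1}^k=F\big(\tilde x_t^{\tilde a_t^k},U_{t+1}^k\big).
$$
If $t=T$, draw one pair $(b_T,\tilde b_T)$ from $P_T$.

The first output is $X'=(x_0^{b_0},\dots,x_T^{b_T})$, where $b_t=a_t^{b_{t+1}}$ for $t<T$. The second output $\tilde X'$ is obtained likewise. By the constraint on the marginals of $P_t$, each system on its own is an ordinary conditional particle filter (CPF).

The indices are drawn with fresh randomness. Thus, given the whole of $\boldsymbol U$ and the indices from earlier steps, each pair drawn at step $t$ has distribution $P_t$.

### 2.3 Existing approaches

The coupling originates in Chopin and Singh (2015). They control the number of shared particles using Hoeffding's inequality, for large $N$ and under an additional lower bound on the model. Lindsten et al. (2015) obtain a minorization of a single CPF kernel by applying Jensen's inequality backwards in time.

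The proof of Jacob et al. (2016) works with the random set of shared particles. At each time step it sums over that set, reduces the sum by exchangeability and applies Jensen's inequality. This yields a backward recursion for a sequence of test functions on path space. The theorem is then obtained by a Cauchy sequence argument in $L^2$. It reappears, under the same three assumptions, in Jacob et al. (2020). For index-coupled resampling, where $P_t^{ii}=\min(w_t^i,\tilde w_t^i)$, Lee et al. (2020) prove the much sharper meeting bound $1-c/(N+c)$ and deduce unbiasedness and finite variance for bounded $h$.

We keep one ingredient of the meeting argument of Jacob et al. (2016), the elementary bound on $P_t^{11}$ in Eq. (4) below. Conditioning on $\boldsymbol U$ turns that bound into a constant along our event. This removes the set of shared particles, the exchangeability argument, the test functions with their recursion, and Jensen's inequality. The concluding use of Hölder's and Minkowski's inequalities is standard and is not ours: see Wang and Wang (2022, Appendix A.3), and Douc et al. (2023) for related moment bounds.

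## 3 The Rhee–Glynn smoother

### 3.1 Algorithm

Let $X^{(0)}$ and $\tilde X^{(0)}$ be trajectories returned by two independent bootstrap particle filters. The proof uses only that they have the same distribution. Draw $X^{(1)}$ from the CPF with reference $X^{(0)}$. Then, with new random numbers at each iteration, draw
$$
(X^{(n)},\tilde X^{(n-1)})\sim\mathrm{CCPF}(X^{(n-1)},\tilde X^{(n-2)}),\qquad n\ge2 .
$$
Both sequences are CPF chains with the same initial distribution, so $X^{(n)}$ and $\tilde X^{(n)}$ are equal in distribution. Put
$$
\Delta^{(0)}=h(X^{(0)}),\qquad \Delta^{(n)}=h(X^{(n)})-h(\tilde X^{(n-1)})\quad(n\ge1).
$$
The meeting time and the estimator are
$$
\tau=\inf\{n\ge2:X^{(n)}=\tilde X^{(n-1)}\},\qquad H=\sum_{n=0}^{\tau}\Delta^{(n)}. \tag{1}
$$

### 3.2 Theoretical properties

The following assumptions are those of Jacob et al. (2016). We write $\|\cdot\|_p$ for the $L^p$ norm.

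**Assumption 1.** There is a finite constant $\bar g$ such that $g(y|x)\le\bar g$ for all $x$ and $y$.

Hence $w_t^k\ge g_t(x_t^k)/(N\bar g)$, wherever the other particles are, and similarly in the second system. We set $g_0\equiv\bar g$, so that this also holds at $t=0$.

**Assumption 2.** For all $t$ and $i$, $P_t^{ii}\ge w_t^i\tilde w_t^i$. When the two weight vectors coincide, $P_t$ is diagonal.

Index-coupled resampling is one scheme with these properties.

**Assumption 3.** As $n\to\infty$, $\mathbb E[h(X^{(n)})]\to\pi(h)$. For some $\delta>0$ and some finite $n_0$ and $C$, we have $\mathbb E[|h(X^{(n)})|^{2+\delta}]\le C$ whenever $n\ge n_0$.

This leaves the first $n_0$ iterates uncontrolled, although they enter $H$. We therefore make explicit the condition
$$
\mathbb E[h(X^{(n)})^2]<\infty\qquad\text{for } n<n_0. \tag{2}
$$

**Theorem 3.1.** *Let $N\ge2$ and $T\ge1$, and suppose that Assumptions 1–3 and Eq. (2) hold. Then $\mathbb E[\tau]<\infty$, $\mathbb E[H]=\pi(h)$, and*
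$$
\mathbb E[H^2]=\sum_{n=0}^\infty\mathbb E\big[(\Delta^{(n)})^2\big]+2\sum_{n=0}^\infty\sum_{\ell=n+1}^\infty\mathbb E\big[\Delta^{(n)}\Delta^{(\ell)}\big]<\infty, \tag{3}
$$
*where the series converge absolutely.*

The proof is in Appendix A.

Condition (2) is absent from the original statement. The original proof uses it when it regards the partial sums of Eq. (1) as elements of $L^2$. Stating it loses no generality. Indeed, Eq. (3) requires every $\Delta^{(n)}$ to lie in $L^2$, and Eq. (2) then follows by induction from
$$
\|h(X^{(0)})\|_2=\|\Delta^{(0)}\|_2,\qquad \|h(X^{(n)})\|_2\le\|h(X^{(n-1)})\|_2+\|\Delta^{(n)}\|_2 .
$$
Thus Theorem 3.1 covers every case of Assumptions 1–3 in which the original conclusion is true.

### 3.3 A model with heavy-tailed initial iterates

The following example, which plays no part in the proof, shows that Eq. (2) cannot be omitted. Take $T=1$, $N=2$ and index-coupled resampling. Let $x_0$ and $x_1$ be independent and uniform on $(0,1)$. Let $y_1$ be Bernoulli with parameter $x_1^5$, and suppose that $y_1=1$ is observed. Assumptions 1 and 2 hold. We choose $h(x_{0:1})=x_1^{-2}$.

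To check Assumption 3, note that the last coordinate of the CPF chain is Markov with kernel
$$
K\phi(x)=\int_0^1\frac{x^5\phi(x)+u^5\phi(u)}{x^5+u^5}\,du .
$$
For $V_j(x)=x^{-j}$ with $0<j\le5$, this gives $KV_j(x)\le2\int_0^1\max(x,u)^{-j}\,du$. Hence $KV_j\le6V_{j-1}$ for $3/2\le j\le5$, and $KV_{1/2}\le4$. It follows that $K^5V_{9/2}\le4\cdot6^4$. This is the required moment bound, with $\delta=1/4$ and $n_0=5$, for any initial distribution.

Moreover, $K$ is reversible with respect to $6x^5dx$, and $K(x,du)\ge u^5du/2$. By this Doeblin condition the chain converges in total variation, and uniform integrability gives $\mathbb E[h(X^{(n)})]\to\pi(h)$.

However, the last coordinate of $X^{(0)}$ is one of two independent uniform variables $u_1,u_2$, so
$$
\mathbb E[h(X^{(0)})]\ge\mathbb E[\max(u_1,u_2)^{-2}]=\int_0^1 \frac{2}{s}\,ds=\infty .
$$
On $\{\tau=2\}$ we have $H\ge h(X^{(0)})-h(\tilde X^{(0)})$. By Lemma A.1 below, this event has probability at least $\varepsilon>0$ given $(X^{(0)},X^{(1)},\tilde X^{(0)})$. Since $X^{(0)}$ and $\tilde X^{(0)}$ are independent,
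$$
\mathbb E|H|\ge\varepsilon\,\mathbb E\big[\big(h(X^{(0)})-h(\tilde X^{(0)})\big)^+\big]=\infty .
$$

## 4 Discussion

The validity of the smoother rests on one particle. All that matters about the others, including the references, is that their unnormalized weights are at most $\bar g$. Like the original proof, the argument gives a meeting bound that deteriorates as $N$ grows. The benefit of using many particles is captured by the finer analysis of Lee et al. (2020).

**Appendices.** Appendix A proves Theorem 3.1. Appendix B, which that proof does not use, gives an explicit constant and treats the delayed and truncated estimators of Jacob et al. (2016).

## A Validity of the smoother

We begin with a single run of the coupled filter.

**Lemma A.1.** *Under Assumptions 1 and 2, there is $\varepsilon>0$ such that $\mathbb P(X'=\tilde X')\ge\varepsilon$ for every pair of reference trajectories. Equal references give equal outputs almost surely.*

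### A.1 Proof of Lemma A.1

Define $\xi_0=M(U_0^1)$ and $\xi_t=F(\xi_{t-1},U_t^1)$ for $t\in1:T$. The path $\xi_{0:T}$ is a function of $\boldsymbol U$ alone and is distributed as the hidden chain.

Write $(a_T^1,\tilde a_T^1)$ for the final pair $(b_T,\tilde b_T)$, and let
$$
A_t=\{a_s^1=\tilde a_s^1=1\text{ for all }s<t\},\qquad t\in0:T+1 .
$$
On $A_{T+1}$, both filters return $\xi_{0:T}$. On $A_t$ with $t\le T$, we have $x_t^1=\tilde x_t^1=\xi_t$, so Assumptions 1 and 2 give
$$
P_t^{11}\ \ge\ w_t^1\tilde w_t^1\ \ge\ q_t:=\Big(\frac{g_t(\xi_t)}{N\bar g}\Big)^2 . \tag{4}
$$
Since $q_t$ is a function of $\boldsymbol U$,
$$
\mathbb P(A_{t+1}\mid\boldsymbol U)=\mathbb E[\mathbb 1_{A_t}P_t^{11}\mid\boldsymbol U]\ \ge\ q_t\,\mathbb P(A_t\mid\boldsymbol U).
$$
The event $A_0$ is certain, and therefore
$$
\mathbb P(X'=\tilde X')\ \ge\ \mathbb P(A_{T+1})\ \ge\ \mathbb E[q_0q_1\cdots q_T]=:\varepsilon .
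$$
This number does not depend on the references. It is positive because $\mathbb E[\prod_{t=1}^Tg_t(\xi_t)]=Z>0$.

If $X=\tilde X$, the two systems agree at time $0$. As long as they agree, $P_t$ is diagonal, so they draw the same indices and continue to agree. Hence $X'=\tilde X'$. ∎

### A.2 Proof of Theorem 3.1

By Lemma A.1 and the Markov property, $\mathbb P(\tau>n)\le(1-\varepsilon)^{n-1}$ for $n\ge1$, and $\Delta^{(n)}=0$ for $n\ge\tau$. Thus $\mathbb E[\tau]<\infty$ and $H=\sum_{n\ge0}\Delta^{(n)}$ almost surely.

For $n\le n_0$, $\|\Delta^{(n)}\|_2$ is finite by Eq. (2) and Assumption 3. For $n>n_0$, Hölder's inequality gives
$$
\|\Delta^{(n)}\|_2=\|\Delta^{(n)}\mathbb 1(\tau>n)\|_2\le 2\,C^{1/(2+\delta)}\,(1-\varepsilon)^{(n-1)\delta/(4+2\delta)} . \tag{5}
$$
These norms are summable, so $S=\sum_{n\ge0}|\Delta^{(n)}|$ lies in $L^2$ by Minkowski's inequality.

The series $H=\sum_n\Delta^{(n)}$ and $H^2=\sum_{n,\ell}\Delta^{(n)}\Delta^{(\ell)}$ have absolute sums $S$ and $S^2$, so Fubini's theorem allows both to be integrated term by term. The second gives Eq. (3). The first telescopes, because $X^{(n)}$ and $\tilde X^{(n)}$ have the same distribution:
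$$
\mathbb E[H]=\sum_{n\ge0}\mathbb E[\Delta^{(n)}]=\lim_{n\to\infty}\mathbb E[h(X^{(n)})]=\pi(h).\qquad∎
$$

## B Further consequences

**An explicit constant.** The argument of Section A.1 applies to any sequence of labels $k_{0:T}\in\{1,\dots,N-1\}^{T+1}$. Use $U_t^{k_t}$ in place of $U_t^1$, and the event $\{b_{0:T}=\tilde b_{0:T}=k_{0:T}\}$ in place of $A_{T+1}$. These events are disjoint. Also $P_0^{kk}=1/N$, since the initial weights coincide. Summing over the sequences and using $\mathbb E[\prod_{t=1}^Tg_t(\xi_t)^2]\ge Z^2$ yields
$$
\mathbb P(X'=\tilde X')\ge\Big(1-\frac1N\Big)\frac{(N-1)^TZ^2}{(N\bar g)^{2T}} .
$$
Apart from the first factor, this is the bound displayed in Jacob et al. (2016).

**Delayed estimators.** Section A.2 applies in the same way to $h(X^{(m)})+\sum_{n>m}\Delta^{(n)}$, which is therefore unbiased with finite variance. For $m\ge n_0$ this holds under Assumptions 1–3 alone.

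**Truncated estimators.** Let $G$ be independent of the chains, with $\mathbb P(G\ge n)=(1-p)^n$ and $0\le p<1-(1-\varepsilon)^{\delta/(2+\delta)}$. Here $\varepsilon$ is any constant for which Lemma A.1 holds. Replacing $\Delta^{(n)}$ by $\Delta^{(n)}\mathbb 1(G\ge n)/\mathbb P(G\ge n)$ preserves its mean and multiplies its $L^2$ norm by $(1-p)^{-n/2}$. By Eq. (5) the norms remain summable, so the rest of Section A.2 applies. Hence $\sum_{n=0}^G\Delta^{(n)}/\mathbb P(G\ge n)$ is unbiased. Its second moment is finite and is given by Eq. (3), with each term divided by $\mathbb P(G\ge n)$.
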